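\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath}
\newcommand{\Id}{\mathrm{Id}}

\title{\LARGE \bf A Short Proof of MARE Convergence for LQG Control Over Multiple TCP-like Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note reproves the two results with which Garone, Sinopoli, Goldsmith and Casavola conclude \cite{GSGC}, the companion to \cite{GSGCtac}. The first (their Lemma L4) states that a matrix inequality forces the control modified algebraic Riccati equation (MARE) to converge, from every $S_0\ge0$, to a unique positive definite fixed point. It needs a condition on the state weight $W$, left implicit in \cite{GSGC}. We assume only that some iterate started from zero is positive definite, which holds if $W>0$ and is necessary for the conclusion. The second result rewrites the matrix inequality, for $W>0$, as a linear matrix inequality (LMI).

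The convergence proof in \cite{GSGC} follows \cite{Sinopoli}. It uses the stability of two closed-loop operators and treats three classes of initial conditions in turn. Related Riccati equations have since been handled by a contraction estimate around the fixed point \cite{DMZ} and by nonlinear Perron--Frobenius theory \cite{WuLin}. The work closest to ours relies on concavity: Du's fixed point theorem for increasing concave maps \cite{Du}, which rests on a geometric estimate of the gap between an upper and a lower orbit, and Hartley's proof \cite{Hartley} of Whittle's bridging condition \cite{Whittle}, for which we rely on the accounts in \cite{YB,Yu}. The use of concavity, and of a multiple of a finite-horizon cost as an upper bound, comes from those works.

The simplification here is to compare the orbit of zero with \emph{its own time shift}. A single inequality with constant coefficients, (\ref{key}) below, is preserved by the recursion and ties every other orbit to this one. No stability lemma, contraction factor, upper orbit or fixed point theorem is needed, and all initial conditions are treated together. For the LMI we keep the standard change of variables \cite{Boyd} used in \cite{GSGC}; the only saving there is that one Schur complement suffices.

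\medskip
Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$, and let $W\ge0$ and $U\ge0$ be the state and input weights. The arrival probabilities of the $m$ channels form the matrix $\bar N=\mathrm{diag}(\bar\nu_1,\dots,\bar\nu_m)$. For $I\subseteq\Im=\{1,\dots,m\}$, let $N_I$ be the diagonal matrix with ones at the positions in $I$ and zeros elsewhere, and define $\eta_I\ge0$ by
\[
\eta_I^2=\prod_{i\in I}\bar\nu_i\prod_{i\notin I}(1-\bar\nu_i).
\]
Summing over all subsets gives $\sum_I\eta_I^2=1$ and $\sum_I\eta_I^2N_I=\bar N$. The MARE is the recursion $S_{k+1}=g(S_k)$, where
\begin{align}
g(X)&=A^TXA+W-A^TXB\bar N\,M(X)^{-1}\bar NB^TXA,\label{mare}\\
M(X)&=\sum_I\eta_I^2\,N_I(U+B^TXB)N_I.\nonumber
\end{align}
For it to be defined at $S_0=0$ one needs $M(0)>0$, which we assume whenever $g$ appears. This holds, for example, if $U>0$ and every $\bar\nu_i>0$. Call a symmetric matrix $X$ \emph{admissible} if $M(X)>0$. Every symmetric matrix above an admissible one is admissible, so in particular every $X\ge0$ is, and $g$ is continuous on the admissible set.

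The auxiliary function of \cite{GSGC} is
\begin{equation}\label{phi}
\phi(K,X)=W+\sum_I\eta_I^2\left(F_IXF_I^T+KN_IUN_IK^T\right),\qquad F_I=A^T+KN_IB^T.
\end{equation}
For each fixed $K\in\mathbb{R}^{n\times m}$ it is affine and nondecreasing in $X$. Two standard facts come first.

\medskip
\noindent{\bf Proposition (P1)} - Let $X$ be admissible and put $K_X=-A^TXB\bar NM(X)^{-1}$. Then
\[
g(X)=\phi(K_X,X)\le\phi(K,X)\qquad\text{for all }K.
\]
In particular, $X\ge0$ implies $g(X)\ge0$.

\noindent{\bf Proof} - Expand (\ref{phi}) and complete the square:
\begin{align*}
\phi(K,X)&=A^TXA+W+K\bar NB^TXA+A^TXB\bar NK^T+KM(X)K^T\\
&=g(X)+(K-K_X)M(X)(K-K_X)^T.\tag*{$\Box$}
\end{align*}

\noindent{\bf Proposition (P2)} - For admissible $X,Y,Z$ and $\varepsilon\in[0,1]$,
\[
\varepsilon X+(1-\varepsilon)Y\le Z\quad\Longrightarrow\quad\varepsilon g(X)+(1-\varepsilon)g(Y)\le g(Z).
\]
The case $\varepsilon=1$ says that $g$ is nondecreasing.

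\noindent{\bf Proof} - Apply P1 with the same gain $K_Z$ in both terms:
\[
\varepsilon g(X)+(1-\varepsilon)g(Y)\le\phi\big(K_Z,\varepsilon X+(1-\varepsilon)Y\big)\le\phi(K_Z,Z)=g(Z).\tag*{$\Box$}
\]

\noindent{\bf Theorem (MARE)} - Let $Q_k=g^k(0)$, and assume that $Q_r>0$ for some $r$ (since $Q_1=W$, one can take $r=1$ when $W>0$). Suppose that a pair $(\tilde K,\tilde S)$ satisfies
\begin{equation}\label{super}
\tilde S\ge0,\qquad\tilde S\ge\phi(\tilde K,\tilde S).
\end{equation}
Then there is a matrix $\bar S>0$ such that:
\begin{enumerate}
\item $S_k=g^k(S_0)$ converges to $\bar S$ for every $S_0\ge0$;
\item $\bar S$ is a fixed point of $g$, and $g$ has no other positive semidefinite fixed point.
\end{enumerate}

\noindent{\bf Proof} - By P1 and (\ref{super}), $g(\tilde S)\le\tilde S$. As $Q_0=0$ and $g$ is nondecreasing, induction gives
\[
Q_k\le Q_{k+1},\qquad Q_k\le\tilde S,\qquad Q_k\le S_k.
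\]
Thus $Q_k$ increases to a limit $\bar S\ge Q_r>0$, and $g(\bar S)=\bar S$ by continuity.

Choose $\varepsilon\in(0,1]$ with $\varepsilon S_0\le Q_r$. The inequality
\begin{equation}\label{key}
\varepsilon S_k+(1-\varepsilon)Q_k\le Q_{k+r}
\end{equation}
holds for $k=0$, and P2 carries it from $k$ to $k+1$. Therefore
\[
0\le S_k-Q_k\le\frac{1}{\varepsilon}\left(Q_{k+r}-Q_k\right)\longrightarrow0,
\]
which proves 1). A fixed point $S_0\ge0$ has a constant orbit, so it equals $\bar S$. \hfill$\Box$

\medskip
The next two remarks concern the hypotheses only; the proof above does not use them.

\medskip
\noindent{\bf Remark (R1)} - The theorem covers every case in which the conclusion of \cite[Lemma L4]{GSGC} holds under its stated hypothesis. That hypothesis is (\ref{super}) with strict inequalities, and the conclusion $Q_k\to\bar S>0$ itself forces $Q_r>0$ for large $r$. This last condition cannot be omitted. For $n=m=1$, $A=2$, $B=U=\bar\nu_1=1$ and $W=0$, we have $\phi(-2,5)=4<5$, yet $g(s)=4s/(1+s)$ fixes both $0$ and $3$.

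The condition is equivalent to observability of $(A,W^{1/2})$, by the usual kernel argument (see \cite{WuLin} for the lossless case). Indeed, with $K=K_{Q_k}$, P1 gives
\[
Q_{k+1}=W+KM(0)K^T+\sum_I\eta_I^2F_IQ_kF_I^T\le\phi(0,Q_k)=W+A^TQ_kA.
\]
If $Q_{k+1}x=0$, the first equality yields $Wx=0$ and $K^Tx=0$, hence $F_I^Tx=Ax$ and $Q_kAx=0$. Conversely, $Wx=Q_kAx=0$ implies $Q_{k+1}x=0$ by the inequality. So $\ker Q_k=\bigcap_{0\le j<k}\ker(WA^j)$.

\medskip
\noindent{\bf Remark (R2)} - If $(A,W^{1/2})$ is only detectable, (\ref{super}) still implies 1) and 2), now with $\bar S\ge0$. The Lyapunov test \cite{Hespanha} states that detectability is equivalent to the existence of $P>0$ with $W+P-A^TPA>0$. For small $t>0$ the matrix $-tP$ is admissible, and (\ref{mare}) gives
\[
g(-tP)+tP=(1-t)W+t\,(W+P-A^TPA)+O(t^2)>0.
\]
Start the reference orbit at $Q_0=-tP$ and take $r=1$. Then $Q_0<Q_1$, $Q_0\le\tilde S$ and $Q_0\le S_0$, and (\ref{key}) holds at $k=0$ for small $\varepsilon>0$. The same inductions apply, and $\bar S=\lim S_k\ge0$.

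\medskip
\noindent{\bf Theorem (LMI)} - Let $W>0$ and $U\ge0$. A pair $(K,S)$ with $S>0$ and $S>\phi(K,S)$ exists if and only if there are $Y>0$ and $Z\in\mathbb{R}^{n\times m}$ such that
\begin{equation}\label{lmi}
\begin{bmatrix}
Y&Y&C_\emptyset&E_\emptyset&\cdots&C_\Im&E_\Im\\
Y&W^{-1}&&&&&\\
C_\emptyset^T&&Y&&&&\\
E_\emptyset^T&&&\Id_m&&&\\
\vdots&&&&\ddots&&\\
C_\Im^T&&&&&Y&\\
E_\Im^T&&&&&&\Id_m
\end{bmatrix}>0.
\end{equation}
Here blank blocks are zero and, for each $I\subseteq\Im$,
\[
C_I=\eta_I\left(YA^T+ZN_IB^T\right),\qquad E_I=\eta_IZN_IU^{1/2}.
\]
(This is the LMI of \cite{GSGC} with two misprints corrected: the dimensions require $B^T$ in place of $B$, and symmetry determines the lower left block.)

\noindent{\bf Proof} - The substitution $Y=S^{-1}$, $Z=S^{-1}K$ is a bijection from the pairs with $S>0$ onto the pairs with $Y>0$. Put
\begin{align*}
G&=\begin{bmatrix}\Id_n&\eta_\emptyset F_\emptyset&\eta_\emptyset KN_\emptyset U^{1/2}&\cdots&\eta_\Im F_\Im&\eta_\Im KN_\Im U^{1/2}\end{bmatrix},\\
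D&=\mathrm{diag}\left(W^{-1},Y,\Id_m,\dots,Y,\Id_m\right)>0.
\end{align*}
Then (\ref{phi}) reads $\phi(K,S)=GD^{-1}G^T$, and the matrix in (\ref{lmi}) is $\left[\begin{smallmatrix}Y&YG\\G^TY&D\end{smallmatrix}\right]$. Since $D>0$, this matrix is positive definite exactly when its Schur complement
\[
Y-YGD^{-1}G^TY=Y\big(S-\phi(K,S)\big)Y
\]
is, that is, exactly when $S>\phi(K,S)$. \hfill$\Box$

\end{document}
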